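# The Critical Discount Factor for Stabilising Policy Evaluation by Mixing in Learning Classifier Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

An accuracy-based Learning Classifier System trains its classifiers independently and then mixes their predictions. Its stability has so far been studied for given mixing weights. We ask when there is *any* way of mixing that makes policy evaluation stable, and answer this exactly for every finite irreducible Markov chain, sampling distribution and population.

A minimax formula gives a critical discount factor. Below it, one fixed priority per classifier gives convergence for all linear features. At and above it, there is a single feature for which every mixing rule diverges, even one that knows the future. The same threshold governs the sampled Least Mean Square and Kalman filter updates. On-policy, a population can be stabilised at all discount factors exactly when its match sets form a balanced collection. Off-policy, stabilisation can require exponentially more classifiers if they are not allowed to overlap.

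## 1 Introduction

Learning Classifier Systems (LCS) such as XCSF [18] represent a value function by a population of overlapping local models. Each classifier fits the Bellman target on the states that it matches, and the next target is formed from a mixture of these fits. Once the population and the features are fixed, mixing is the designer's remaining means of controlling this feedback.

For a single linear model, Tsitsiklis and Van Roy [15] proved that on-policy evaluation converges. Drugowitsch and Barry [5, Theorem 4.6] extended this to populations in which each classifier has a constant mixing weight on its match set. They regarded that arrangement as artificial and left other populations open. Their later work [6, 4] also treats averaging classifiers, through non-expansion in the maximum norm. Wada et al. [17] obtained divergence for a different LCS update from a known counterexample to Q-Learning.

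Outside LCS, instability is often repaired by reweighting the training states [9, 14, 16]. For unmodified off-policy learning with one linear model, Overmars et al. [11] give sufficient bounds on the discount factor for reversible chains.

These results leave open whether a better mixing rule could always restore stability. We therefore ask: **for which discount factors can a given population be stabilised by mixing alone?** We know of no earlier treatment of this question. With transition probabilities $p_{ij}$, sampling distribution $d$ and match sets $S_k$, the answer is $\gamma<1/\varrho$, where

$$
\varrho=\max_{f>0}\ \min_k\ \frac{\sum_{i\in S_k}d(i)f(i)\sum_jp_{ij}f(j)}{\sum_{i\in S_k}d(i)f(i)^2}.
$$

Fixed priorities act like a reweighting of the states, although no classifier changes how it weights its data. A duality argument shows that when no such reweighting works, some feature is amplified by all classifiers at once. No mixture of them can then be stable.

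Section 2 sets out the framework. Section 3 establishes the threshold, and Section 4 carries it over to learning from samples. In Section 5 we evaluate it for different classifier arrangements. In particular, we show that the populations covered by [5, Theorem 4.6] are the only ones that can be stabilised on-policy at every discount factor.

## 2 The Policy Evaluation Framework

We use the architecture of [5] with a time-invariant population, and leave the mixing weights free.

### 2.1 Problem Formulation

A fixed policy $\mu$ induces an irreducible transition matrix $P=(p_{ij})$ on $S=\{1,\dots,N\}$, with stationary distribution $\pi$. For expected rewards $r\in\mathbb R^N$ and $0<\gamma<1$, its value function is $V^\mu=(I-\gamma P)^{-1}r$. States are sampled from a strictly positive distribution $d$, and the case $d=\pi$ is called *on-policy*. Inequalities, products, quotients and absolute values of vectors are taken componentwise.

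The population consists of non-empty match sets $S_1,\dots,S_K$ that cover $S$. We write $I_k$ for the indicator of $S_k$, and put

$$
D_k=\operatorname{diag}(I_kd),\qquad \langle u,v\rangle_k=u'D_kv,\qquad \|v\|_k^2=\langle v,v\rangle_k.
$$

The feature matrix $\Phi$ has rows $\phi(i)'$, and classifier $k$ predicts $V_k=\Phi w_k$ on $S_k$. Let $\Pi_k$ be the orthogonal projection onto these functions on $S_k$, with respect to $\langle\cdot,\cdot\rangle_k$. LCS policy evaluation is the iteration

$$
V_{k,t+1}=\Pi_k(r+\gamma P\tilde V_t),\qquad \tilde V_t(i)=\sum_k\psi_{k,t}(i)V_{k,t}(i). \tag{1}
$$

### 2.2 Mixing the Classifiers

A *mixing schedule* is any sequence of weights $\psi_{k,t}(i)\ge0$ that sum to one over $k$ and vanish for $i\notin S_k$. It may depend on the model, the features, the errors and the whole run. Two kinds of schedule will be of particular use.

**Fixed priorities.** For $a\in\mathbb R^K$ with $a\ge0$, let $W_a=\sum_ka_kI_k$. We call $a$ *admissible* if $W_a>0$, and then set

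$$
\psi_k(i)=a_kI_k(i)/W_a(i).
$$

The accuracy-based weights of [5] have this form, with priorities $\varepsilon_k^{-\nu}$ that change with the classifier errors $\varepsilon_k$.

**Least-magnitude mixing.** At each state, all weight goes to a matching classifier whose prediction has the smallest absolute value. This rule resembles the minmod limiter for conservation laws [10]. It has no parameters and needs no model.

### 2.3 Two Measures of Expansion

For $a\ge0$, let

$$
\langle u,v\rangle_a=\sum_ka_k\langle u,v\rangle_k=\sum_iW_a(i)d(i)u(i)v(i),\qquad \|v\|_a^2=\langle v,v\rangle_a.
$$

For $f>0$ and admissible $a$, define

$$
q_k(f)=\frac{\langle f,Pf\rangle_k}{\|f\|_k^2},\qquad
\varrho=\sup_{f>0}\min_kq_k(f),\qquad
\omega(a)=\max_{v\ne0}\frac{\langle v,Pv\rangle_a}{\|v\|_a^2}.
$$

Thus $\varrho$ measures how much one feature can be amplified by all classifiers simultaneously. The quantity $\omega(a)$ is the numerical radius of $P$ under the state weights $W_ad$.

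## 3 The Critical Discount Factor

We first show that the two measures are dual. One of them will then give divergence, and the other convergence.

### 3.1 A Minimax Formula

The proof below uses a square-root substitution. The same device makes certain quadratic programs convex [8], and underlies exact robust stability tests for positive systems [3].

**Lemma 3.1.** *We have $1\le\varrho=\min_a\omega(a)$, where the minimum is over admissible $a$. The supremum defining $\varrho$ is attained at some $f>0$.*

*Proof.* The constant vector gives $\varrho\ge1$. For $f>0$, the quotient $\langle f,Pf\rangle_a/\|f\|_a^2$ is a weighted mean of the $q_k(f)$. Hence $\varrho\le\omega(a)$ for every admissible $a$.

For $x>0$, put

$$
g_k(x)=\sum_{i\in S_k}d(i)\Big(\sum_jp_{ij}\sqrt{x_ix_j}-\varrho x_i\Big).
$$

These functions are concave, so the set $\{y\in\mathbb R^K:y\le g(x)\text{ for some }x>0\}$ is convex. By the definition of $\varrho$, it misses the open positive orthant. A separating hyperplane gives $a\ge0$, $a\ne0$, with $\sum_ka_kg_k(x)\le0$ for all $x>0$. Therefore

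$$
Q(v):=\langle v,Pv\rangle_a-\varrho\|v\|_a^2\le0 \tag{2}
$$

for $v>0$. By continuity and $Q(v)\le Q(|v|)$, this holds for all $v$.

Suppose that $W_a$ has a zero. Irreducibility gives $i,j$ with $W_a(i)>0=W_a(j)$ and $p_{ij}>0$. For the unit vectors $e_i,e_j$ and $s>0$,

$$
Q(e_i+se_j)\ge W_a(i)d(i)(sp_{ij}-\varrho),
$$

which contradicts (2) for large $s$. Thus $a$ is admissible and $\omega(a)=\varrho$.

Finally, normalise a maximising sequence for $\varrho$ to have largest entry one, and let $f\ge0$ be a limit point. Then $\langle f,Pf\rangle_k\ge\varrho\|f\|_k^2$ for every $k$, so $Q(f)\ge0$. If $f$ has a zero, choose $i,j$ with $f(i)>0=f(j)$ and $p_{ij}>0$. For small $s>0$,

$$
Q(f+se_j)\ge sW_a(i)d(i)p_{ij}f(i)-s^2\varrho W_a(j)d(j)>0,
$$

again contradicting (2). Hence $f>0$. □

For singleton match sets, the definition of $\varrho$ is the Collatz–Wielandt formula for the Perron root of $P$ [7], so $\varrho=1$. For one classifier, $\gamma\varrho<1$ is the familiar condition that $\operatorname{diag}(d)(I-\gamma P)$ be positive definite.

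In general, $\omega(a)\le c$ says that the symmetric part of $\sum_ka_kD_k(cI-P)$ is positive semidefinite. Good priorities can therefore be computed by semidefinite programming and bisection on $c$.

### 3.2 Divergence for Arbitrary Mixing

**Lemma 3.2.** *Let the only feature be a vector $f>0$ attaining $\varrho$, and let $r=cf$ with $c\ge0$. Put $m_t=\min_kw_{k,t}$, and assume $m_0\ge0$. Under every mixing schedule,*

$$
\tilde V_t\ge m_tf,\qquad m_{t+1}\ge c+\gamma\varrho\,m_t.
$$

*Proof.* Every prediction at state $i$ is at least $m_tf(i)$, and so is every mixture. If $m_t\ge0$, the non-negativity of $P$ and $f$ gives

$$
w_{k,t+1}=\frac{\langle f,cf+\gamma P\tilde V_t\rangle_k}{\|f\|_k^2}\ge c+\gamma q_k(f)m_t\ge c+\gamma\varrho\,m_t\ge0.
$$

The claim follows by induction. □

### 3.3 An Energy Bound

The mixed projection can expand the sampling norm [5, Section 4.4.6], and a bound on $\omega(a)$ need not make a single step contract. We therefore estimate a whole trajectory at once. The estimate is related to the power inequality for the numerical radius [12], and its exponential weighting of time is standard in robust control [2].

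For $a>0$, define the root mean square of the predictions by

$$
u_t(i)^2=\frac1{W_a(i)}\sum_ka_kI_k(i)V_{k,t}(i)^2,
\qquad\text{so that}\qquad
\|u_t\|_a^2=\sum_ka_k\|V_{k,t}\|_k^2.
$$

**Lemma 3.3.** *Let $a>0$ and $\beta:=\gamma\omega(a)<\theta<1$. If the schedule satisfies $|\tilde V_t|\le u_t$ for all $t$, then for any features and rewards,*

$$
\|u_n\|_a\le\frac{\theta}{\theta-\beta}\left(\theta^n\|u_0\|_a+\frac{\|r\|_a}{\sqrt{1-\theta^2}}\right).
$$

*Proof.* Orthogonality of $\Pi_k$ gives

$$
\|V_{k,t+1}\|_k^2=\langle V_{k,t+1},r+\gamma P\tilde V_t\rangle_k\le\langle|V_{k,t+1}|,|r|+\gamma Pu_t\rangle_k.
$$

By Cauchy–Schwarz, $\sum_ka_kI_k|V_{k,t+1}|\le W_au_{t+1}$. Multiplying by $a_k$ and summing over $k$ therefore yields

$$
\|u_{t+1}\|_a^2\le\langle u_{t+1},|r|\rangle_a+\gamma\langle u_{t+1},Pu_t\rangle_a. \tag{3}
$$

Define $z\ge0$ by $z(i)^2=\sum_{t=0}^n\theta^{-2t}u_t(i)^2$. Cauchy–Schwarz in time gives

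$$
\sum_{t=0}^{n-1}\theta^{-2t-2}u_{t+1}(i)u_t(j)\le\frac{z(i)z(j)}\theta,
\qquad
\sum_{t=0}^{n-1}\theta^{-2t-2}u_{t+1}(i)\le\frac{\theta^{-n}z(i)}{\sqrt{1-\theta^2}}.
$$

Multiply (3) by $\theta^{-2t-2}$ and sum over $t<n$. Since $p_{ij}\ge0$ and $\gamma\langle z,Pz\rangle_a\le\beta\|z\|_a^2$, we obtain

$$
\|z\|_a^2-\|u_0\|_a^2\le\frac{\theta^{-n}\|z\|_a\|r\|_a}{\sqrt{1-\theta^2}}+\frac\beta\theta\|z\|_a^2.
$$

The result follows from $\|u_0\|_a\le\|z\|_a$ and $\|u_n\|_a\le\theta^n\|z\|_a$. □

### 3.4 The Exact Stability Condition

We can now state the main result.

**Theorem 3.4.** *For given $P$, $d$, population and $\gamma$, the following are equivalent.*

1. *$\gamma\varrho<1$.*
2. *There are fixed priorities $a>0$ under which, for all features and rewards, iteration (1) converges geometrically to a limit that is independent of the initial weights.*
3. *Least-magnitude mixing keeps $\tilde V_t$ bounded for all features, rewards and initial weights.*
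4. *For each single positive feature and each reward vector, some mixing schedule keeps $\tilde V_t$ bounded when started from zero.*

*In statement 2, any $a>0$ with $\beta=\gamma\omega(a)<1$ will do, and its limit satisfies*

$$
\|\tilde V_\infty-V^\mu\|_a\le\frac{1+\beta}{1-\beta}\Big(\sum_ka_k\|\Pi_kV^\mu-V^\mu\|_k^2\Big)^{1/2}. \tag{4}
$$

*Proof.* Assume statement 1. By Lemma 3.1 and the continuity of $\omega$ on admissible vectors, some $a>0$ has $\gamma\omega(a)<1$. Both mixing with priorities $a$ and least-magnitude mixing satisfy $|\tilde V_t|\le u_t$. Lemma 3.3 thus gives statement 3.

With fixed priorities, (1) is an affine map of the tuple $(V_k)_k$, and its linear part is the iteration with $r=0$. By Lemma 3.3, the powers of this linear part decay geometrically. This gives statement 2.

Each of statements 2 and 3 implies statement 4. If $\gamma\varrho\ge1$, Lemma 3.2 with $c=1$ and zero initial weights gives $\tilde V_t\ge tf$ under every schedule. Hence statement 4 implies statement 1.

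To prove (4), let $u,v$ have unit $a$-norm and put $z=\sqrt{u^2+v^2}$. Then $\langle u,Pv\rangle_a\le\langle z,Pz\rangle_a\le2\omega(a)$, so $P$ has operator norm at most $2\omega(a)$. Now put

$$
\Delta=\tilde V_\infty-V^\mu,\qquad x_k=V_{k,\infty}-\Pi_kV^\mu=\gamma\Pi_kP\Delta,\qquad y_k=\Pi_kV^\mu-V^\mu.
$$

Let $E^2=\sum_ka_k\|x_k\|_k^2$ and $E_0^2=\sum_ka_k\|y_k\|_k^2$. The mixtures $\bar x=\sum_k\psi_kx_k$ and $\bar y=\sum_k\psi_ky_k$ sum to $\Delta$. By Jensen's inequality, their $a$-norms are at most $E$ and $E_0$. Thus

$$
E^2=\gamma\langle\bar x,P(\bar x+\bar y)\rangle_a\le\beta E^2+2\beta EE_0.
$$

Together with $\|\Delta\|_a\le E+E_0$, this gives (4). □

In statement 4 the schedule is chosen after the feature, and may vary with state and time. In statement 2, only $K$ numbers are chosen, before the features are known. The extra freedom does not raise the threshold.

When $\gamma\varrho>1$, even exact representability does not help. With $r=0$ and unit initial weights, Lemma 3.2 gives $\tilde V_t\ge(\gamma\varrho)^tf$, although $V^\mu=0$.

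### 3.5 Constant Features and Multi-step Backups

XCSF includes a constant feature, but this does not remove the obstruction. Suppose that $\gamma\varrho>1$. Append to the state a sign $s=\pm1$ that the classifiers ignore, that is sampled uniformly, and that flips independently with probability $\epsilon>0$. Use the features $(1,sf(i))$ and the reward $sf(i)$.

Consider any schedule that gives the same weights at $(i,+1)$ and $(i,-1)$, as priorities do even when they vary in time. Starting from zero, every target is odd in $s$, so all intercepts remain zero. The slopes follow the original recursion with discount factor $\gamma(1-2\epsilon)$, and diverge for small $\epsilon$.

Theorem 3.4 also covers the synchronous TD($\lambda$) backup of [5, Section 3.3.3] for $\lambda<1$. That backup has the form (1), with discount factor $\gamma(1-\lambda)/(1-\gamma\lambda)$ and irreducible transition matrix $(1-\gamma\lambda)P(I-\gamma\lambda P)^{-1}$.

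## 4 Learning from Sampled Transitions

Small steps can stabilise an iteration that diverges with full steps. In this section we show that they do not move the critical discount factor.

### 4.1 The LMS and Kalman Filter Updates

Let the samples $X_t=(i_t,j_t)$ form an irreducible Markov chain on the pairs with $p_{ij}>0$, with stationary law $d(i)p_{ij}$. This includes independent sampling and sampling along an on-policy trajectory. A transition carries the reward $r_{ij}$, where $r(i)=\sum_jp_{ij}r_{ij}$. We assume that each $\Phi'D_k\Phi$ is invertible, and consider

$$
w_{k,t+1}=w_{k,t}+\alpha_tI_k(i_t)H_{k,t}\phi(i_t)\big(r_{i_tj_t}+\gamma\tilde V_t(j_t)-\phi(i_t)'w_{k,t}\big). \tag{5}
$$

For the unnormalised Least Mean Square (LMS) update, $H_{k,t}=I$. Its step sizes are deterministic and non-increasing, with $\sum\alpha_t=\infty$, $\sum\alpha_t^2<\infty$ and $\alpha_0\max_i\|\phi(i)\|^2\le1$.

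The Kalman filter update of [5, Sections 4.2.3 and 4.3.2] has, for some $\sigma>0$,

$$
\alpha_t=\frac1{t+1},\qquad H_{k,t}=(t+1)\Big(\sigma I+\sum_{m\le t}I_k(i_m)\phi(i_m)\phi(i_m)'\Big)^{-1}.
$$

In both cases $H_{k,t}$ converges almost surely to a symmetric positive definite matrix $H_k$, in the second case by the ergodic theorem.

We need a pathwise form of a standard stochastic approximation argument [1]. Bars denote stationary means.

**Lemma 4.1.** *With probability one, the following holds for all functions $A,b$ of the sample, and all sequences $H_t\to H$ such that $H\bar A$ is negative definite in some inner product. From any starting time and value, the recursion*

$$
x_{t+1}=x_t+\alpha_tH_t\big(A(X_t)x_t+b(X_t)\big)
$$

*converges to $-\bar A^{-1}\bar b$.*

*Proof.* Let $P_X$ be the transition matrix of the samples. A function $g$ with mean zero can be written as $h-P_Xh$, so

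$$
g(X_t)=[h(X_t)-h(X_{t+1})]+[h(X_{t+1})-(P_Xh)(X_t)].
$$

Hence $\sum\alpha_tg(X_t)$ converges almost surely, by Dirichlet's test for the first part and $L^2$ martingale convergence for the second. These functions form a finite-dimensional space, so one event of probability one serves for all of them. Fix a path in it, and translate $x$ so that $\bar b=0$.

Fix a small $\eta>0$, and divide time into consecutive blocks $J$ whose sums $\sum_J\alpha_t$ tend to $\eta$. Then

$$
\sum_J\alpha_tH_tA(X_t)\to\eta H\bar A,\qquad \sum_J\alpha_tH_tb(X_t)\to0.
$$

Use the norm of the given inner product. Within a late block that starts at $x$, Gronwall's inequality gives $\|x_t-x\|=O(\eta)(1+\|x\|)$. The block therefore ends at a point $x^+$ with

$$
\|x^+-x-\eta H\bar Ax\|\le\big(O(\eta^2)+o(1)\big)(1+\|x\|).
$$

For small $\eta$ and all sufficiently late blocks, negative definiteness gives $\|x^+\|\le(1-c\eta)\|x\|+C\eta^2$, with $c,C>0$ independent of $\eta$. Thus $\limsup\|x_t\|=O(\eta)$, and $\eta$ can be taken arbitrarily small. □

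### 4.2 Convergence and Divergence

**Theorem 4.2.** *The following holds for both updates.*

1. *If $\gamma\varrho<1$, then with the priorities of Theorem 3.4, recursion (5) converges almost surely to the fixed point of (1).*
2. *If $\gamma\varrho\ge1$, take the feature $f$ of Lemma 3.1, scaled so that $\alpha_0f^2\le1$, the rewards $r_{ij}=f(i)$, and zero initial weights. With probability one, every weight tends to $+\infty$ under all mixing schedules simultaneously.*

*Proof.* For the first part, stack the weights and let $H=\operatorname{diag}(H_k)$. The mean linear part of (5) is

$$
(\bar Aw)_k=\Phi'D_k(\gamma P\tilde V-V_k).
$$

Use the inner product $[w,v]=\sum_ka_kw_k'H_k^{-1}v_k$. Since $\sum_ka_kI_kV_k=W_a\tilde V$ and $\|\tilde V\|_a^2\le\sum_ka_k\|V_k\|_k^2$, we have

$$
[w,H\bar Aw]=\gamma\langle\tilde V,P\tilde V\rangle_a-\sum_ka_k\|V_k\|_k^2\le-(1-\beta)\sum_ka_k\|V_k\|_k^2.
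$$

Lemma 4.1 applies. Its limit solves $\Phi'D_k(r+\gamma P\tilde V-V_k)=0$ for all $k$, which is the fixed point equation of (1).

For the second part, (5) reads

$$
w_{k,t+1}=(1-s_{k,t})w_{k,t}+s_{k,t}\Big(1+\gamma\frac{\tilde V_t(j_t)}{f(i_t)}\Big),
\qquad s_{k,t}=\alpha_tI_k(i_t)H_{k,t}f(i_t)^2\in[0,1].
$$

In particular, all weights remain non-negative. Fix a path on which Lemma 4.1 holds and the $H_{k,t}$ converge, and take any schedule.

Suppose that all weights are at least $c\ge0$ from some time on. From then on, $w_{k,t}$ dominates the solution of the same scalar recursion with $\tilde V_t(j_t)$ replaced by $cf(j_t)$. By Lemma 4.1, that solution converges to $1+\gamma q_k(f)c\ge1+c$. All weights are therefore eventually at least $c+\tfrac12$. Induction from $c=0$ completes the proof. □

## 5 Classifier Arrangements

We now determine how $\varrho$ depends on the population. Our upper bounds come from a form of the Kantorovich inequality [7].

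**Lemma 5.1.** *If $a$ is admissible and $h=W_ad/\pi$ satisfies $\max h\le\kappa\min h$, then $\omega(a)\le(1+\kappa)/(2\sqrt\kappa)$.*

*Proof.* Scale $a$ so that $1\le h\le\kappa$, which gives $h^2+\kappa\le(1+\kappa)h$. In the $\pi$-weighted norm, Jensen's inequality and stationarity give $\|Pv\|_\pi\le\|v\|_\pi$. Hence

$$
\langle v,Pv\rangle_a=\langle hv,Pv\rangle_\pi\le\frac{\|hv\|_\pi^2+\kappa\|v\|_\pi^2}{2\sqrt\kappa}\le\frac{1+\kappa}{2\sqrt\kappa}\|v\|_a^2.\qquad\square
$$

### 5.1 Stability at Every Discount Factor

We call the population *balanced* if $\sum_ka_kI_k=1$ for some $a\ge0$. This is the notion from cooperative game theory [13], with zero coefficients allowed.

**Theorem 5.2.** *We have $\varrho=1$ if and only if $\pi/d$ is a non-negative combination of $I_1,\dots,I_K$. In particular, on any irreducible chain sampled on-policy, the conditions of Theorem 3.4 hold for all $\gamma<1$ if and only if the population is balanced.*

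*Proof.* If $W_a=\pi/d$, apply Lemma 5.1 with $\kappa=1$.

Conversely, let $\varrho=1$. Take an admissible $a$ with $\omega(a)=1$, and put $\xi=W_ad$. The form $\langle v,Pv\rangle_a-\|v\|_a^2$ is non-positive and vanishes at the constant vector $v=1$. Its gradient there is $P'\xi-\xi$, which must be zero. By irreducibility, $\xi$ is a positive multiple of $\pi$. □

Balanced populations are precisely those that admit the constant weights of [5, Theorem 4.6]. That theorem therefore cannot be extended to any further population, on any irreducible chain, by any mixing rule.

### 5.2 Unbalanced Populations

Define the *imbalance* of the population by the linear program

$$
\kappa=\min\{s: 1\le W_a\le s\ \text{ for some }a\ge0\}. \tag{6}
$$

It depends only on the match sets, and equals one exactly when they are balanced.

**Theorem 5.3.** *For every population, the supremum of $\varrho$ over irreducible chains sampled on-policy is*

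$$
C=\frac{1+\kappa}{2\sqrt\kappa}.
$$

*The supremum is the same over reversible chains with all transition probabilities positive.*

*Proof.* Lemma 5.1 gives $\varrho\le C$, which settles the case $\kappa=1$.

Let $\kappa>1$, and write $x(A)=\sum_{i\in A}x_i$. The dual of (6) supplies $x,y\ge0$ with

$$
x(S)=1,\qquad y(S)=\kappa,\qquad y(S_k)\le x(S_k)\quad\text{for all }k.
$$

By complementary slackness, an optimal $W_a$ equals $\kappa$ on the support of $x$ and $1$ on the support of $y$. These supports are therefore disjoint. For $0<\epsilon<1$, put

$$
F_{ij}=\frac{1-\epsilon}{2\kappa}(x_iy_j+y_ix_j)+\frac\epsilon{N^2},\qquad \pi(i)=\sum_jF_{ij},\qquad p_{ij}=\frac{F_{ij}}{\pi(i)}.
$$

This chain is positive and reversible, with stationary distribution $\pi$. Let $f$ equal $1$ on the support of $x$, $\sqrt\kappa$ on the support of $y$, and $1/(NC)$ elsewhere.

If $x(S_k)>0$, then as $\epsilon\to0$,

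$$
q_k(f)\to\frac{\sqrt\kappa\,x(S_k)+y(S_k)/\sqrt\kappa}{x(S_k)+y(S_k)}\ge C,
$$

because $x(S_k)\ge y(S_k)$. If $x(S_k)=0$, then $S_k$ misses both supports. Its rows of $P$ are uniform, so $Pf\ge1/N=Cf$ on $S_k$, and $q_k(f)\ge C$. Hence $\liminf_{\epsilon\to0}\varrho\ge C$. □

For $\gamma<2\sqrt\kappa/(1+\kappa)$, a small positive perturbation of a solution of (6) thus stabilises every on-policy problem. These priorities are computed from the classifier conditions alone. For any larger discount factor, some chain and feature defeat all mixing schedules.

As a small example, take the simple random walk on the path $1$–$2$–$3$, with $S_1=\{1,2\}$ and $S_2=\{2,3\}$. Here $d=\pi=(\frac14,\frac12,\frac14)$ and $\kappa=2$. The feature $f=(\sqrt2,1,\sqrt2)'$ gives $q_1(f)=q_2(f)=3/(2\sqrt2)$. The critical discount factor is exactly $2\sqrt2/3\approx0.943$.

Ordinary ternary conditions can be much worse. On $n=2m-1$ bits, take all conditions that fix $m$ bits to a common value. These are the maximally general accurate rules for the majority function. Each matches a state that no other rule matches, so (6) forces all $a_k\ge1$. The largest number of rules matching one state is $\binom nm$, and hence $\kappa=\binom nm$. The worst-case threshold is about $0.575$ for five bits, and decays exponentially in $n$.

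### 5.3 Can Overlap Help?

On-policy, a disjoint population already has $\varrho=1$, so overlap cannot improve on it. Off-policy, the priorities have to approximate $\pi/d$, and overlapping sets can do this much more economically.

**Theorem 5.4.** *Let $\tau=\sqrt{1-\gamma}$ and $R=\max(\pi/d)/\min(\pi/d)$.*

1. *For every $P$ and $d$, some population of at most $\log_2(R/\tau)+2$ classifiers has $\gamma\varrho<1$. So does some disjoint population of at most $\lceil R/\tau\rceil$ classifiers.*
2. *For every $N\ge1/\tau$, there are $P$ and $d$ with $R<2$ such that every population with $\gamma\varrho<1$ has $2^K\ge\gamma/(22\tau)$. If it is disjoint, then $K\ge\gamma/(22\tau)$.*

*Proof.* Let $g$ be $\pi/d$ scaled to have minimum one, and put $n(i)=\lceil g(i)/\tau\rceil$. Then $g/\tau\le n\le(1+\tau)g/\tau$. Whenever $W_a=n$, Lemma 5.1 gives

$$
\gamma\omega(a)\le(1-\tau^2)\sqrt{1+\tau^2/4}<1.
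$$

The level sets of $n$ realise $W_a=n$ with a disjoint population. Alternatively, for each binary digit $b$, take the states at which that digit of $n(i)$ is one, with priority $2^b$, and discard empty sets. This proves the first part.

For the second part, let $d$ be uniform, and put $p_{ij}=\pi(j)=(N+j)/Z$, where $Z\le2N^2$ is the normalising constant. Then $R=2N/(N+1)<2$.

Suppose that $\gamma\omega(a)<1$, and scale $a$ so that $\xi=W_ad$ sums to one. Put $s=\|\pi/\xi\|_a$ and $v=1+\pi/(s\xi)$. Then

$$
\langle v,Pv\rangle_a=(1+1/s)(1+s),\qquad \|v\|_a^2=2(1+1/s).
$$

Hence $(1+s)/2<1/\gamma$. By Cauchy–Schwarz,

$$
\|\pi-\xi\|_1\le\sqrt{s^2-1}<2\tau/\gamma. \tag{7}
$$

Let $\xi$ take $m$ distinct values. Then $m\le2^K$, and $m\le K$ for a disjoint population. If $m>N/2$, then $m>1/(2\tau)$ and we are done.

Otherwise, note that the distances from any real number to $\ell$ distinct integers sum to at least $(\ell^2-1)/4$, as is seen by pairing the integers from the outside in. Applying this to each level set of $\xi$ gives

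$$
\|\pi-\xi\|_1\ge\frac{N^2/m-m}{4Z}\ge\frac3{32m}.
$$

With (7), this yields $m>3\gamma/(64\tau)>\gamma/(22\tau)$. □

For $R\le2$ and $\gamma\to1$, the worst-case number of classifiers needed for stability is therefore $\frac12\log_2\frac1{1-\gamma}+O(1)$ with overlap, and $\Theta\big((1-\gamma)^{-1/2}\big)$ without it.

## 6 Summary and Conclusion

We have determined how far mixing can stabilise independently trained classifiers. For every irreducible chain, sampling distribution and population, the critical discount factor is $1/\varrho$. Fixed priorities give convergence everywhere below it, no mixing schedule does better, and sampled LMS or Kalman filter updates leave it unchanged.

On-policy, the obstruction is combinatorial. It vanishes exactly for balanced populations, and the worst-case threshold is $2\sqrt\kappa/(1+\kappa)$. Off-policy, priorities can take the place of importance weights on the states, and overlap can reduce the number of classifiers required exponentially.

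The threshold is a worst case over features, so particular features may remain stable beyond it. We do not claim that accuracy-based priorities attain it. For least-magnitude mixing with non-zero rewards, we have proved only boundedness. The divergence argument of Lemma 3.2 extends to LCS Value Iteration, because the optimal backup dominates the backup of every policy. A matching convergence result for control, and the effect of classifier replacement, remain open.
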